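# The Optimal Sample Complexity of Diffusion-Based Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based estimators compute mutual information from a pair of learned score functions. For the MINDE-C estimator, Foresti et al. proved an error bound that decays at best as $n^{-1/4}$, grows with the dimension, and assumes bounded data and Lipschitz scores. We remove both assumptions and determine the optimal error. Let $N$ be the covering number of the score class, $A$ its squared approximation error, and $V$ the variance of the pointwise information. We prove that the difference of the two training losses has expected error at most $A+(\log N+6)/n+\sqrt{V/n}$. No estimator improves the order of this bound, and the coefficient $1$ of $A+\log N/n$ is asymptotically exact. We also give a tight bound for MINDE-C itself. It contains an unavoidable extra term $\sqrt{I(A+\log N/n)}$, where $I$ is the target information, so MINDE-C is suboptimal. For ReLU networks of fixed depth, our upper and lower bounds match up to a logarithmic factor.

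## I. Introduction

Mutual information (MI) cannot be estimated from a reasonable number of samples without some knowledge of the distribution [3]. Diffusion-based estimators such as MINDE [2] encode this knowledge in a class of score networks. In this work we determine how accurately MI can be estimated given such a class, and which way of using the trained networks attains that accuracy.

### A. Background and Motivation

Foresti et al. [1] observed that MINDE scales well with the dimension and with the MI, but performs poorly on small samples. Their main theoretical result [1, Prop. V.4] first bounds the squared score error by a quantity $B_n$. It then bounds the error of MINDE-C by $B_n+\sqrt{\mathsf I(X;Y)B_n}$.

Three questions remain. The first is whether the assumptions and the dimension factors in $B_n$ are needed. The second is whether the square root comes from the proof, from the estimator, or from the problem. The third is how well any estimator can do with the same class.

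### B. Our Contributions

*a) Exact minimax error.* The optimal error is of order $A+\log N/n+\sqrt{V/n}$, with sharp leading constant in the first two terms (Theorems III.1 and IV.1). It is attained by subtracting the conditional training loss from the unconditional one, without sample splitting.

*b) A tight bound for MINDE-C.* For the quantity studied in [1], we reduce the statistical error from $n^{-1/4}$ to $n^{-1/2}$ and remove the dimension factor from the leading term (Theorem III.1). Every remaining term is necessary (Theorem IV.2).

*c) ReLU networks.* For fixed depth and width $m$, the complexity term is $m^2/n$ up to a logarithm (Corollary III.2 and Theorem IV.3). The lower bound holds for scalar $X$ and Lipschitz scores.

> **Main Takeaway.** Suppose the true scores lie in a class of size $N$. Then accuracy $\eta$ requires order $\log N/\eta+V/\eta^2$ samples in the worst case, and the difference of training losses achieves this. MINDE-C can require order $I\log N/\eta^2$ samples.

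Section II fixes notation and reviews earlier bounds. Sections III and IV state the upper and lower bounds, and Section V interprets them. The proofs are in the Appendix.

## II. Background

### A. Theory

**Diffusion and scores.** Let $(X,Y)\sim P$ be a pair of random vectors with $X\in\mathbb R^d$ and $\mathbb E|X|^2<\infty$. We diffuse $X$ by $dX_t=-\frac12X_t\,dt+d\mathsf W_t$ with $X_0=X$. Put
$$\alpha_t=e^{-t/2},\qquad h_t=1-e^{-t},\qquad \kappa_t=-(X_t-\alpha_tX)/h_t .$$
By Tweedie's formula, the conditional and unconditional scores of $X_t$ are $s_c=\mathbb E[\kappa_t\mid X_t,Y]$ and $s_u=\mathbb E[\kappa_t\mid X_t]$. We fix $0<t_0<T<\infty$ and write $\Lambda=\int_{t_0}^Tdt/h_t\le T-\log t_0$.

**Norms.** For a data point $w=(x,y)$, define
$$\langle f,f'\rangle_w=\frac12\int_{t_0}^T\mathbb E\big[f(X_t,t,Y)\cdot f'(X_t,t,Y)\,\big|\,(X,Y)=w\big]\,dt ,$$
and likewise for expressions containing $\kappa$. Let $P_n$ be the empirical law of $n$ independent data points. The averages of $\langle\cdot,\cdot\rangle_w$ under $P_n$ and $P$ are denoted $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle$, with norms $\|\cdot\|_n$ and $\|\cdot\|$.

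A *field of type $c$* is a measurable $\mathbb R^d$-valued function $f(x,t,y)$ with $\|f\|<\infty$. A *field of type $u$* is one that does not depend on $y$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Proposition II.1** ([5], [2]). *Let $\mu,\nu$ have finite second moments, and let $\mu_t,\nu_t$ be the diffused densities. Then*
$$\mathsf{KL}[\mu_{t_0}\|\nu_{t_0}]-\mathsf{KL}[\mu_T\|\nu_T]=\frac12\int_{t_0}^T\mathbb E_{\mu_t}|\nabla\log\mu_t-\nabla\log\nu_t|^2\,dt .$$

**Mutual information.** As in [1], the target is
$$I=I_{[t_0,T]}=\|s_c-s_u\|^2=\mathsf I(X_{t_0};Y)-\mathsf I(X_T;Y)\le\mathsf I(X;Y).$$
Its pointwise version and the associated variance are
$$\iota(w)=\|\kappa-s_u\|_w^2-\|\kappa-s_c\|_w^2,\qquad V=\operatorname{Var}_P\iota .$$
Let $\mathrm{PMI}_t=\log\big(p_t(X_t\mid Y)/p_t(X_t)\big)$. Proposition II.1 with $\mu=\delta_x$ gives
$$\iota(w)=\mathbb E[\mathrm{PMI}_{t_0}-\mathrm{PMI}_T\mid (X,Y)=w],\qquad P\iota=I.\tag{1}$$

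### B. Mutual Information Estimators

**Training.** A *class* $\mathcal S$ is a set of pairs $f=(f_c,f_u)$ of fields of types $c$ and $u$. We assume that training returns a measurable $\hat s\in\mathcal S$ that minimises
$$\|\kappa-f_c\|_n^2+\|\kappa-f_u\|_n^2$$
up to an optimisation error $\xi\ge0$. This is the loss of [1] multiplied by $T-t_0$.

We call $\mathcal S$ a *product class* if its two components can be chosen independently. Training the two branches separately amounts to replacing $\mathcal S$ by the product of its projections.

**Estimates.** Table I lists three ways of turning $\hat s$ into a number. The first uses the unknown law $P$ and corresponds to an infinite evaluation set.

| Estimator | Formula |
|---|---|
| MINDE-C, as analysed in [1] | $\hat I=\lVert\hat s_c-\hat s_u\rVert^2$ |
| MINDE-C on the training data | $\hat I_n=\lVert\hat s_c-\hat s_u\rVert_n^2$ |
| Training-loss gap | $\tilde I=\lVert\kappa-\hat s_u\rVert_n^2-\lVert\kappa-\hat s_c\rVert_n^2$ |

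*Table I. Estimates of $I$ from one trained pair of scores.*

The loss gap is not a new formula. It is the MMSE gap of Yu et al. [8], which builds on [6], [7], evaluated on the training data. It is also a diffusion analogue of the difference-of-entropies estimator of [3].

### C. Existing Bounds

**Bounds for MINDE-C.** The closest result is the following, derived from the score-matching bound of [4].

**Proposition II.2** ([1, Prop. V.4]). *Assume that $|(X,Y)|\le C_d$ and that the scores are $1$-Lipschitz. Let $\mathcal S$ be a class of ReLU networks of depth $L$ and width $m$ with Gaussian initialisation, which approximates the scores to sup-norm accuracy $\varepsilon$. Let $\mathcal N_c$ be its covering number at radius $1/n$, and let $\xi=0$. Then, with probability at least $1-2\delta-2Le^{-\Omega(m)}$,*
$$|\hat I-I|\lesssim B_n+\sqrt{\mathsf I(X;Y)B_n},\qquad B_n=\frac{\Gamma\log(\mathcal N_c/\delta)}{n\varepsilon^2}+\frac{T-t_0}{n}+d(T-t_0)\varepsilon^2,$$
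*where $\Gamma=d(T-\log t_0)+C_d^2(T-t_0)$.*

For every $\varepsilon$, the quantity $B_n$ is at least of order $n^{-1/2}$. We also note that the two hypotheses cannot hold together literally. Since $s_u=(\alpha_t\mathbb E[X\mid X_t=x]-x)/h_t$, boundedness of $X$ forces a Lipschitz constant of at least $1/h_t>1$. We use neither hypothesis.

**Bounds for score matching.** Bounds of order $1/n$ for the squared score error are known, with factors that depend on the dimension and on $t_0$ [9], [10]. Kumar, Nagaraj and Sarkar [11] used a martingale decomposition to obtain nearly dimension-free bounds for Lipschitz classes. Inserting such results into the argument of [1] improves $B_n$ but keeps the square root.

**Bounds for other estimators.** Li [12] bounds the error of a split-sample density-ratio estimator by two KL errors plus a Monte Carlo term. That bound requires explicit densities, a sub-Gaussian fitted log-ratio and separate KL guarantees. Minimax rates are known for particular models, including finite alphabets [13], [14] and Gaussian-smoothed entropy in fixed dimension [15]. We know of no earlier minimax result for MI in terms of a general score class.

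## III. Proposed Bounds

### A. General Classes

The approximation error of $\mathcal S$ is
$$A=\inf_{f\in\mathcal S}\big(\|f_c-s_c\|^2+\|f_u-s_u\|^2\big).$$

An *$\epsilon$-cover of size $N$* consists of $N$ fields of each type and a function $F$ with $PF^2\le\epsilon^2$. For every $f\in\mathcal S$ and $b\in\{c,u\}$, one of the fields $f'$ of type $b$ must satisfy $\|f_b-f'\|_w\le F(w)$ for all $w$. Here and below, "all $w$" refers to a fixed set of probability one.

Let $N(\epsilon)$ be the least size of such a cover. It is at most $|\mathcal S|$, and it does not change when $\mathcal S$ is replaced by the product of its projections. We use the radius $\epsilon_n=1/(4n\sqrt{1+d\Lambda})$.

**Theorem III.1.** *Let $N=N(\epsilon_n)$ and*
$$B=A+\xi+\frac{\log N+6}{n}.$$

*(a) The loss gap satisfies $\mathbb E|\tilde I-P_n\iota|\le2B$. For a product class, $\mathbb E|\tilde I-P_n\iota|\le B$, and therefore*
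$$\mathbb E|\tilde I-I|\le A+\xi+\frac{\log N+6}{n}+\sqrt{\frac Vn}.$$

*(b) MINDE-C on the training data satisfies $\mathbb E|\hat I_n-I|\le16B+9\sqrt{IB}+\sqrt{V/n}$.*

*(c) If $\|f_c-f_u\|_w^2\le M$ for all $f\in\mathcal S$ and all $w$, then*
$$\mathbb E|\hat I-I|\lesssim B+\sqrt{IB}+\frac{M\log(2N)}n .$$

*(d) Suppose some $f\in\mathcal S$ has $\|f_c-s_c\|_w^2+\|f_u-s_u\|_w^2\le A_\infty$ for all $w$. For $\delta\in(0,1)$, put $\ell_\delta=\log(2N(\delta\epsilon_n)/\delta)$ and $B_\delta=A_\infty+\xi+\ell_\delta/n$. With probability at least $1-6\delta$, we have $|\tilde I-P_n\iota|\lesssim B_\delta$ and, under the hypothesis of (c),*
$$|\hat I-I|\lesssim B_\delta+\sqrt{IB_\delta}+M\ell_\delta/n .$$

The proof is in Appendices A and B.

To compare with Proposition II.2, take $\xi=0$ and $A_\infty=d(T-t_0)\varepsilon^2$. For data bounded by $C_d$ and networks with $|f_b|\lesssim\sqrt{d/h_t}+|x|+|y|$, we have $M\lesssim\Gamma$. Part (d) then gives
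$$|\hat I-I|\lesssim A_\infty+\frac{(1+\Gamma)\ell_\delta}{n}+\sqrt{I\Big(A_\infty+\frac{\ell_\delta}n\Big)} .$$
The factor $\varepsilon^{-2}$ has disappeared, and $\Gamma$ no longer appears under the square root. Part (a) removes the square-root term and the dependence on $M$ altogether.

### B. ReLU Networks

Consider fully connected ReLU networks with $L$ affine layers, hidden width $m$, input and output dimensions at most $m$, and parameters in $[-H,H]$, where $H\ge1$. As in [1], one network defines both branches:
$$f_c=\mathrm{net}(x,t,y,1),\qquad f_u=\mathrm{net}(x,t,0,0).$$
We denote this class by $\mathcal S(L,m,H)$.

**Corollary III.2.** *Suppose $\mu_2=\mathbb E|(X,Y)|^2<\infty$. For $\mathcal S=\mathcal S(L,m,H)$,*
$$\mathbb E|\tilde I-I|\lesssim A+\xi+\sqrt{\frac Vn}+\frac{Lm^2}{n}\Big[L\log(2mH)+\log\big(2n(1+\Lambda)(1+T)(1+\mu_2)\big)\Big].$$

## IV. Lower Bounds

Throughout this section, the window $[t_0,T]$ is fixed and arbitrary.

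**The loss gap is minimax optimal.** Let $\mathcal P(\mathcal S,A,V)$ be the set of laws under which the members of $\mathcal S$ are square-integrable, the approximation error is at most $A$, and $\operatorname{Var}\iota\le V$. Define
$$\mathfrak R=\sup_{|\mathcal S|\le N}\ \inf_{\check I}\ \sup_{P\in\mathcal P(\mathcal S,A,V)}\mathbb E_P|\check I-I(P)| .$$
The outer supremum includes the choice of dimensions. The estimator $\check I$ is any function of the $n$ samples, and it may depend on $\mathcal S$, $A$ and $V$.

**Theorem IV.1.** *For all $n\ge1$, $N\ge16$ and $A,V\ge0$,*
$$\frac1{16}\Big(A+\frac{\log N}n+\sqrt{\frac Vn}\Big)\le\mathfrak R\le A+\frac{\log N+6}n+\sqrt{\frac Vn}.$$
*Moreover,*
$$\mathfrak R\ge\Big(1-\frac1{\log N}\Big)\Big(A+\frac{\log N-2\log\log N-1}{n}\Big).$$

Thus $\mathfrak R=(1+o(1))(A+\log N/n)$ as $N\to\infty$, whenever $\sqrt{V/n}$ is negligible in comparison. The proof is in Appendices C and D.

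**MINDE-C is suboptimal.** The square root in Proposition II.2 comes from the estimator.

**Theorem IV.2.** *Let $n\ge1$ and $N\ge16$.*

*(a) Let $I>0$, $A\ge0$ and $\beta=A+\log N/(2n)$. There are a law with target $I$ and $V=0$, and a class of size $N$ with approximation error at most $A$ and $M=(\sqrt I+\sqrt\beta)^2$, with the following property. With probability at least $0.97$, every exact minimiser of the training loss has*
$$\hat I=\hat I_n=I+2\sqrt{I\beta}+\beta .$$

*(b) Let $M>0$. There are a law with $I=V=0$, and a class of size $N$ with $A=0$ satisfying the hypothesis of Theorem III.1(c), with the following property. With probability at least $0.97$, some exact minimiser has $\hat I\ge\frac M4\min\{1,\log N/n\}$.*

Hence none of the three terms in Theorem III.1(c) can be dropped. The proof is in Appendix E.

**The complexity term persists for networks and Lipschitz scores.** The classes behind Theorem IV.1 are specially constructed. The next result concerns ordinary networks.

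**Theorem IV.3.** *Let $m$ exceed a universal constant, and let $L\ge5$, $H\ge m^2$ and $n\ge m^2$. There is a finite family of laws with $d=1$ such that:*

- *all scores are $2$-Lipschitz in $(x,y)$;*
- *each law has $V\le m^2/n$, and $\mathcal S(L,m,H)$ approximates it with $A\le m/n+m^4/n^2$;*
- *every estimator has $\max_P\mathbb E_P|\check I-I|\gtrsim(e^{-t_0}-e^{-T})\,m^2/n$.*

When $1\ll m\ll\sqrt n$, both $A$ and $\sqrt{V/n}$ are $o(m^2/n)$. For a fixed depth and window, Corollary III.2 is therefore tight up to its logarithmic factor. The proof is in Appendix F.

## V. Discussion

### A. Fundamental Problems

**Sample complexity.** At $V=0$, the optimal MI error is $A+\log N/n$, which is the scale of the *squared* score error. The size of the MI does not otherwise enter. This is consistent with the exponential barrier of [3], which applies when no small class is known to approximate the law.

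**Variance and early stopping.** Foresti et al. identify the variance of the PMI and the information lost on $[0,t_0]$ as two further obstacles. Theorem IV.1 shows that the variance of the pointwise information limits every estimator. For a finite class, the truncation can be removed at a fixed sample size.

**Corollary V.1.** *Suppose $\mathbb E\,\mathrm{PMI}(X,Y)^2<\infty$. Let $\mathcal S$ be a product class with at most $N$ fields of each type, defined for all $t>0$, whose approximation error is at most $A$ on every window. For $\xi=0$ and every $n$,*
$$\limsup_{t_0\to0,\ T\to\infty}\mathbb E|\tilde I-\mathsf I(X;Y)|\le A+\frac{\log N+6}n+\sqrt{\frac{\operatorname{Var}\mathrm{PMI}(X,Y)}n}.$$

The proof is in Appendix G. For networks, the complexity term of Corollary III.2 grows as $\log\log(1/t_0)$, compared with $\log(1/t_0)$ in $\Gamma$. The approximation error of a fixed architecture may still grow as $t_0$ decreases.

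### B. Practical Observations

**The defect of MINDE-C is observable.** Expanding a square gives
$$\tilde I-\hat I_n=2\langle\hat s_c-\hat s_u,\ \kappa-\hat s_c\rangle_n .$$
Up to sign, this is the derivative at $\lambda=1$ of the training loss of the guided score $\hat s_u+\lambda(\hat s_c-\hat s_u)$. If the trained model is stationary in this direction, then $\hat I_n=\tilde I$ and Theorem III.1(a) applies to MINDE-C.

**Scope.** As in [1], the integrals over time and noise are computed exactly. Approximating them adds Monte Carlo error, and [8] reports that the squared form is the more stable one in that respect. Our bounds take $A$ and $\xi$ as given and do not control them.

## VI. Conclusion

Given a class of scores, the optimal worst-case error for MI estimation is of order $A+\log N/n+\sqrt{V/n}$. The training-loss gap attains it without boundedness or smoothness assumptions, and with the best leading constant in the first two terms. MINDE-C pays an additional $\sqrt{I(A+\log N/n)}$. It remains open to close the logarithmic gap for ReLU networks and to determine the optimal dependence on depth.

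## References

[1] A. Foresti, G. Franzese, P. Michiardi, I. Butakov, A. Tolmachev, A. Frolov, "Towards diverse and comprehensive benchmarks for mutual information estimation," arXiv:2607.03487, 2026.

[2] G. Franzese, M. Bounoua, P. Michiardi, "MINDE: Mutual information neural diffusion estimation," ICLR, 2024.

[3] D. McAllester, K. Stratos, "Formal limitations on the measurement of mutual information," AISTATS, 2020.

[4] Z. Zhu, F. Locatello, V. Cevher, "Sample complexity bounds for score-matching: Causal discovery and generative modeling," NeurIPS, 2023.

[5] S. Verdú, "Mismatched estimation and relative entropy," IEEE Trans. Inf. Theory, 2010.

[6] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," IEEE Trans. Inf. Theory, 2005.

[7] X. Kong, R. Brekelmans, G. Ver Steeg, "Information-theoretic diffusion," ICLR, 2023.

[8] L. Yu, X. Shi, X. Kong, T. Jia, G. Ver Steeg, "MMG: Mutual information estimation via the MMSE gap in diffusion," arXiv:2509.20609, 2025.

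[9] K. Oko, S. Akiyama, T. Suzuki, "Diffusion models are minimax optimal distribution estimators," ICML, 2023.

[10] K. Yakovlev, N. Puchkin, "Generalization error bound for denoising score matching under relaxed manifold assumption," arXiv:2502.13662, 2025.

[11] S. Kumar, D. Nagaraj, P. Sarkar, "Dimension-free score matching and time bootstrapping for diffusion models," arXiv:2502.10354, 2025.

[12] F. Li, "Mutual information estimation via triangular transport maps: Finite sample guarantees and sample allocation," arXiv:2611.00471, 2026.

[13] Y. Wu, P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," IEEE Trans. Inf. Theory, 2016.

[14] J. Jiao, K. Venkat, Y. Han, T. Weissman, "Minimax estimation of functionals of discrete distributions," IEEE Trans. Inf. Theory, 2015.

[15] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," IEEE Trans. Inf. Theory, 2020.

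[16] Y. Song, C. Durkan, I. Murray, S. Ermon, "Maximum likelihood training of score-based diffusion models," NeurIPS, 2021.

[17] A. Barron, T. Cover, "Minimum complexity density estimation," IEEE Trans. Inf. Theory, 1991.

[18] R. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[19] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] A. Wyner, "The common information of two dependent random variables," IEEE Trans. Inf. Theory, 1975.

[21] M. Telgarsky, "Benefits of depth in neural networks," COLT, 2016.

## Appendix

Throughout, $\zeta_b=\kappa-s_b$ for $b\in\{c,u\}$, and $g=s_c-s_u$. Every field $f$ of type $b$ satisfies $\langle f,\zeta_b\rangle=0$.

### A. Technical details for the denoising residual

The following lemma is a form of the known likelihood interpretation of the denoising loss [16]. We use it as likelihood ratios are used in minimum description length theory [17]. A discrete-time martingale argument for the same residual appears in [11].

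**Lemma A.1.** *For every field $f$ of type $b$,*
$$P\exp\big(2\langle f,\zeta_b\rangle_w-\|f\|_w^2\big)\le1,\qquad P\big(2\langle f,\zeta_b\rangle_w\big)^2\le2\|f\|^2 .$$

*Proof.* For $0\le r\le T-t_0$, let $\mathcal F_r$ be generated by $(X_t)_{T-r\le t\le T}$, together with $Y$ if $b=c$. Let $\mathcal G_r=\mathcal F_r\vee\sigma(X,Y)$.

The process $U_t=X_t-\alpha_tX$ is Gaussian, Markov and independent of $(X,Y)$. Put $\psi(t)=e^{t/2}h_t$, so that $\psi'/\psi=1/h_t-1/2$. The covariance of $U$ gives
$$\mathbb E[U_{t'}\mid U_v,\ v\ge t]=\frac{\psi(t')}{\psi(t)}U_t\qquad(t'<t).$$
Consequently
$$\begin{aligned}\bar{\mathsf W}_r&=U_{T-r}-U_T-\int_{T-r}^T\Big(\frac12-\frac1{h_t}\Big)U_t\,dt\\&=X_{T-r}-X_T-\int_{T-r}^T\Big(\frac{X_t}2+\kappa_t\Big)dt\end{aligned}$$
is a continuous $\mathcal G$-martingale with quadratic variation $r\,\mathrm{Id}$. By Lévy's characterisation, it is a $\mathcal G$-Brownian motion.

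Now set
$$\check{\mathsf W}_r=\bar{\mathsf W}_r+\int_{T-r}^T\zeta_b\,dt=X_{T-r}-X_T-\int_{T-r}^T\Big(\frac{X_t}2+s_b\Big)dt .$$
This process is $\mathcal F$-adapted. The path after time $t$ is a function of $X_t$ and of noise independent of $(X,Y,X_t)$. Hence $\zeta_b$ at time $t$ has conditional mean zero given $\mathcal F_{T-t}$. It follows that $\check{\mathsf W}$ is an $\mathcal F$-martingale, and therefore an $\mathcal F$-Brownian motion.

Let $f_r=f(X_{T-r},T-r,Y)$ and $\mathsf M=\int f_r\cdot d\check{\mathsf W}_r$. The exponential supermartingale inequality and the Itô isometry give
$$\mathbb E\exp\Big(\mathsf M-\frac12\int|f_r|^2dr\Big)\le1,\qquad\mathbb E\mathsf M^2=2\|f\|^2 .$$
We also have $\mathsf M=\int f_r\cdot d\bar{\mathsf W}_r+\int f_r\cdot\zeta_b\,dr$, first for simple integrands and then by $L^2$ approximation. The first integral has mean zero given $\mathcal G_0$. Thus $\mathbb E[\mathsf M\mid(X,Y)=w]=2\langle f,\zeta_b\rangle_w$. Both claims follow from Jensen's inequality conditionally on $(X,Y)$. ∎

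### B. Technical details for the upper bounds

*Proof of Theorem III.1.* For a field $e$ of type $b$, define
$$\Phi_b(e)=2\langle e,\zeta_b\rangle_n-\|e\|_n^2=\|\zeta_b\|_n^2-\|\zeta_b-e\|_n^2 .$$
Lemma A.1, independence and Markov's inequality give
$$\Pr\big(n\Phi_b(e)>v\big)\le e^{-v}.\tag{2}$$

**Uniform control.** Take an $\epsilon_n$-cover of size $N$. Let $\Omega_0$ be the maximum of $0$ and the $4N$ variables $\Phi_b(\theta(f'-s_b))$, where $b\in\{c,u\}$, $\theta\in\{1,\frac12\}$, and $f'$ ranges over the cover. By (2),
$$\Pr\big(n\Omega_0>\log(4N)+v\big)\le e^{-v},\qquad\mathbb E\Omega_0\le\frac{\log(4N)+1}n .$$

Put $F_n=(P_nF^2)^{1/2}$ and $D=\sum_b(2\|\zeta_b\|_nF_n+F_n^2)$. Since $\|\zeta_b\|^2\le\|\kappa\|^2=d\Lambda/2$, we have
$$\mathbb ED\le2\epsilon_n\sqrt{2d\Lambda}+2\epsilon_n^2\le1/n .$$

Let $f\in\mathcal S$ and $e_b=f_b-s_b$. If $\Phi_b(\theta e_b)>0$, then $\|\zeta_b-\theta e_b\|_n\le\|\zeta_b\|_n$. In that case, replacing $f_b$ by its cover element lowers $\Phi_b(\theta e_b)$ by at most $D$. So in every case $\Phi_b(\theta e_b)\le\Omega:=\Omega_0+D$.

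The excess training loss of branch $b$ is
$$\mathcal E_b(f)=\|\kappa-f_b\|_n^2-\|\zeta_b\|_n^2=-\Phi_b(e_b)=\tfrac12\|e_b\|_n^2-2\Phi_b(e_b/2).$$
Therefore, simultaneously for all $f\in\mathcal S$,
$$\mathcal E_b(f)\ge-\Omega,\qquad\mathcal E_b(f)\ge\tfrac12\|e_b\|_n^2-2\Omega.\tag{3}$$

**Comparison with a fixed model.** Choose $\bar f\in\mathcal S$ whose errors $\bar e_b=\bar f_b-s_b$ satisfy $\sum_b\|\bar e_b\|^2\le A+1/(2n)$. Let $G=\sum_b\mathcal E_b(\bar f)_+$. We have $\mathbb E\mathcal E_b(\bar f)=\|\bar e_b\|^2$, and (2) gives $\mathbb E\,\mathcal E_b(\bar f)_-\le1/n$. Hence $\mathbb EG\le A+5/(2n)$. Since $\log4+4.5<6$,
$$R:=G+\xi+\Omega\quad\text{satisfies}\quad\mathbb ER\le B .$$
By the definition of $\hat s$,
$$\mathcal E_c(\hat s)+\mathcal E_u(\hat s)\le G+\xi.\tag{4}$$

**Part (a).** We have $\tilde I-P_n\iota=\mathcal E_u(\hat s)-\mathcal E_c(\hat s)$. By (3) and (4), its absolute value is at most $G+\xi+2\Omega\le2R$.

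For a product class, we may also compare $\hat s$ with $(\bar f_c,\hat s_u)$ and with $(\hat s_c,\bar f_u)$. Both excess losses then lie in $[-\Omega,G+\xi]$, so they differ by at most $R$. Finally, $\mathbb E|P_n\iota-I|\le\sqrt{V/n}$.

**Part (b).** Let $\hat e_b=\hat s_b-s_b$. Summing the second inequality in (3) over $b$ and using (4) gives $\sum_b\|\hat e_b\|_n^2\le8R$. Thus
$$\Delta_n:=\|\hat e_c-\hat e_u\|_n^2\le16R .$$
Now $\big|\hat I_n-\|g\|_n^2\big|\le\Delta_n+2\|g\|_n\sqrt{\Delta_n}$, which has expectation at most $16B+8\sqrt{IB}$. Also $\|g\|_w^2=\iota(w)-2\langle g,\zeta_c\rangle_w$. By Lemma A.1,
$$\mathbb E\big|\|g\|_n^2-I\big|\le\sqrt{V/n}+\sqrt{2I/n}.$$
The claim follows because $2/n\le B$.

**Part (c).** We may assume $M>0$. Define
$$q_f(w)=\|f_c-f_u\|_w^2,\qquad q(w)=\|g\|_w^2,\qquad q'=\min(q,M),\qquad\psi_f=|q_f-q'| .$$
Then $|\hat I-I|\le P\psi_{\hat s}+P(q-M)_+$. Since $q_{\bar f}\le M$ and $\|\bar e_c-\bar e_u\|^2\le2B$,
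$$P(q-M)_+\le P|q-q_{\bar f}|\le2B+3\sqrt{IB}.$$

Each $\psi_f$ takes values in $[0,M]$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality give
$$\Pr\big(P\psi_f>2P_n\psi_f+2Mv/n\big)\le e^{-v}.$$
Partition $\mathcal S$ into at most $N^2$ cells according to the cover elements of the two branches. Within a cell, $|\psi_f-\psi_{f'}|\le8\sqrt M\,F$. A union bound over one member of each cell yields a variable $\Omega'\ge0$ with $\Pr(n\Omega'>2\log N+v)\le e^{-v}$ such that, for all $f\in\mathcal S$,
$$P\psi_f\le2P_n\psi_f+2M\Omega'+8\sqrt M\,(PF+2P_nF).$$

Because $q_{\hat s}\le M$, we have
$$|\sqrt{q_{\hat s}}-\sqrt{q'}|\le|\sqrt{q_{\hat s}}-\sqrt q|\le\|\hat e_c-\hat e_u\|_w .$$
Hence $P_n\psi_{\hat s}\le\Delta_n+2\sqrt{\Delta_nP_nq'}$. Combining these bounds,
$$|\hat I-I|\le32R+16\sqrt{R\,P_nq'}+2M\Omega'+8\sqrt M\,(PF+2P_nF)+2B+3\sqrt{IB}.\tag{5}$$
Take expectations, using $Pq'\le I$, $PF\le1/(4n)$ and $\sqrt M\le1+M$.

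**Part (d).** Repeat the argument with a $\delta\epsilon_n$-cover and with $\bar f$ equal to the model in the hypothesis. Then $\mathbb ED\le\delta/n$ and $PF\le\delta/(4n)$, and (5) holds with $B_\delta$ in place of $B$. Each of the following six events fails with probability at most $\delta$:
$$n\Omega_0\le\log(4N/\delta),\qquad n\Omega'\le\log(N^2/\delta),\qquad nD\le1,\qquad nP_nF\le1,$$
$$G\le2A_\infty+\frac{2\log(2/\delta)}n,\qquad P_nq'\le2I+\frac{M\log(1/\delta)}n .$$
The first two follow from the tail bounds above, and the next two from Markov's inequality. The fifth follows from (2) and the identity $\mathcal E_b(\bar f)=2\|\bar e_b\|_n^2+\Phi_b(-\bar e_b)$. The sixth follows from $e^x\le1+2x$ on $[0,1]$, applied to $q'/M$.

On their intersection, $R\lesssim B_\delta$. The two claims now follow from $|\tilde I-P_n\iota|\le2R$ and from (5). ∎

*Proof of Corollary III.2.* Suppose two parameter vectors differ by at most $\eta$ in each coordinate. Induction over the layers shows that, at input $z$, each output coordinate differs by at most
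$$\eta L((m+1)H)^L\max(1,|z|_\infty).$$
A parameter grid of spacing $\eta$ therefore gives a cover of size at most $(1+2H/\eta)^{Lm(m+1)}$, with
$$PF^2\le\eta^2\,dL^2((m+1)H)^{2L}\,T\,(1+T^2+d+\mu_2).$$
Choose $\eta$ so that the right side equals $\epsilon_n^2$, use $d\le m$, and apply Theorem III.1(a). ∎

### C. Technical details for orthogonal codes

Let $\mathcal A$ be an alphabet of size $K$, with basis vectors $\mathbf e_\omega\in\mathbb R^K$. For $a>0$ and nonempty $S\subseteq\mathcal A$, let $\nu_S$ be uniform on $\{a\mathbf e_\omega:\omega\in S\}$, and let $\sigma_S$ be its diffused score. Put $\gamma_t=\alpha_t^2/h_t$ and
$$J(k,\lambda)=\mathsf{KL}\Big[\mathcal N(\sqrt\lambda\,\mathbf e_1,\mathrm{Id})\ \Big\|\ \frac1k\sum_{i=1}^k\mathcal N(\sqrt\lambda\,\mathbf e_i,\mathrm{Id})\Big].$$
By Proposition II.1, the loss $\|\kappa-\sigma_S\|_w^2$ at every codeword of $S$ equals $\phi(|S|)$, where
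$$\phi(k)=J(k,a^2\gamma_{t_0})-J(k,a^2\gamma_T),\qquad\phi(1)=0 .$$
The next lemma is the classical threshold behaviour of orthogonal signals [18], in the form we need.

**Lemma C.1.** *Fix $\gamma_*\in(\gamma_T,\gamma_{t_0})$ and set $a^2=2\log K/\gamma_*$. If $K\to\infty$ with $k/K\in(0,1]$ fixed, then*
$$\phi(k)=\log k-\frac{\gamma_T}{\gamma_*}\log K+o(1).$$
*Moreover, every positive number equals $\phi(K)$ for some $K$ and some $a>0$.*

*Proof.* Let $z\sim\mathcal N(\sqrt\lambda\,\mathbf e_1,\mathrm{Id})$ and $L_i=\exp(\sqrt\lambda z_i-\lambda/2)$. The $L_i$ are independent, $\mathbb EL_i=1$ for $i>1$, and $J=\mathbb E\log(kL_1/\sum_iL_i)$.

Apply Jensen's inequality given $L_1$, and then $\log(1+x)\le x^\theta/\theta$ for $\theta\in(0,1]$. This gives
$$0\le\log k-J\le\mathbb E\log(1+k/L_1)\le\theta^{-1}k^\theta e^{-\theta(1-\theta)\lambda/2},$$
$$0\le\lambda/2-J\le\mathbb E\log(1+L_1/k)\le\theta^{-1}k^{-\theta}e^{\theta(1+\theta)\lambda/2}.$$
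The second difference is nonnegative because, by symmetry, it is the KL divergence of the mixture from $\mathcal N(0,\mathrm{Id})$.

Choose $\theta$ with $(1-\theta)\gamma_{t_0}>\gamma_*>(1+\theta)\gamma_T$. The first bound tends to zero at $\lambda=a^2\gamma_{t_0}$, and the second tends to zero at $\lambda=a^2\gamma_T$. This proves the expansion, and in particular $\phi(K)\to\infty$. For fixed $K$, the value $\phi(K)$ is continuous in $a$ and tends to zero as $a\to0$, which gives the last claim. ∎

### D. Technical details for the minimax bound

We use Le Cam's method for mixtures [19]. Suppose two priors are supported on laws with targets $I_0$ and $I_1$, respectively. If the induced laws of the sample are at total variation distance $\mathrm{TV}$, then every estimator has worst-case risk at least
$$\tfrac12|I_1-I_0|\,(1-\mathrm{TV}).\tag{6}$$
This follows by integrating $|\check I-I_0|+|\check I-I_1|\ge|I_1-I_0|$ against the minimum of the two densities. We control the distance by a soft-covering argument in the spirit of [20].

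*Proof of Theorem IV.1.* The upper bound is Theorem III.1(a), applied to the product of the projections of $\mathcal S$.

**The laws.** Fix rationals $\rho,\rho'\in(0,1]$ with a common denominator $p\ge2$ and with $\log(1/\rho')\le A$. Let $r=\lfloor N/2\rfloor$, and let $r'$ be a large integer. Take $\mathcal A=\mathbb Z_p^{r+r'}$, with coordinates represented in $\{0,\dots,p-1\}$, and take $a$ as in Lemma C.1. For $j\le r$ and $k\le r'$, define
$$S_j=\{\omega:\omega_j<\rho p\},\qquad S_{jk}=S_j\cap\{\omega:\omega_{r+k}<\rho'p\}.$$

Let $U_1,U_2,U_3\in\mathcal A$ be independent, and set
$$X=(a\mathbf e_{U_1},a\mathbf e_{U_2}),\qquad Y=(U_1,\ U_2+U_3).$$
Under $P_0$, all three variables are uniform. Under $P_S^-$, the variable $U_1$ is instead uniform on $S$. Under $P_S^+$, the variable $U_3$ is instead uniform on $S$. The loss of a product law is the sum of the losses of its blocks, which gives the last column below.

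| Law | Law of $X$ | Law of $X$ given $Y=(u,v)$ | $\iota$ |
|---|---|---|---|
| $P_S^-$ | $\nu_S\otimes\nu_{\mathcal A}$ | $\nu_{\{u\}}\otimes\nu_{\mathcal A}$ | $\phi(\lvert S\rvert)$ |
| $P_S^+$ | $\nu_{\mathcal A}\otimes\nu_{\mathcal A}$ | $\nu_{\{u\}}\otimes\nu_{v-S}$ | $2\phi(K)-\phi(\lvert S\rvert)$ |

In both cases $\iota$ is constant, so its variance is zero.

**The class.** Let $\mathcal S$ consist of the $2r\le N$ score pairs of the laws $P^\pm_{S_j}$, defined for all $(u,v)$ by the table. Under $P^\pm_{S_{jk}}$, the pair belonging to $P^\pm_{S_j}$ has one exact branch. By Proposition II.1 and data processing, the squared error of the other branch is at most
$$\mathsf{KL}[\nu_{S_{jk}}\|\nu_{S_j}]=\log(1/\rho')\le A .$$
Thus every $P^\pm_{S_{jk}}$ belongs to $\mathcal P(\mathcal S,A,0)$.

**The mixtures.** For each sign, put the uniform prior on $(j,k)$. The likelihood ratios $L^-$ and $L^+$ with respect to $P_0^n$ are obtained by applying
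$$\Big(\frac1r\sum_{j\le r}\rho^{-n}\mathbf 1\{\omega^{(i)}_j<\rho p\ \ \forall i\}\Big)\Big(\frac1{r'}\sum_{k\le r'}\rho'^{-n}\mathbf 1\{\omega^{(i)}_{r+k}<\rho'p\ \ \forall i\}\Big)$$
to the samples $\omega^{(1)},\dots,\omega^{(n)}$ of $U_1$ and of $U_3$, respectively. Under $P_0^n$, these ratios are independent with mean one and second moment
$$\Big(1+\frac{\rho^{-n}-1}r\Big)\Big(1+\frac{\rho'^{-n}-1}{r'}\Big).$$
Since $\mathrm{TV}=\frac12\mathbb E_0|L^+-L^-|\le\sqrt{\operatorname{Var}_0(L^+)/2}$ and $2r\ge N/2$, we get
$$\limsup_{r'\to\infty}\mathrm{TV}\le\sqrt{2\rho^{-n}/N}.$$

Half the gap between the two targets is $\phi(K)-\phi(\rho\rho'K)$. By Lemma C.1, it tends to $\log(1/(\rho\rho'))$ as $r'\to\infty$.

Apply (6) and let $r'\to\infty$. Then let $\log(1/\rho')$ approach $A$ and $\rho^{-n}$ approach $Ne^{-v}$, for a given $v\in[0,\log N]$. We obtain
$$\mathfrak R\ge\big(1-\sqrt2\,e^{-v/2}\big)\Big(A+\frac{\log N-v}n\Big).$$
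The choice $v=\log2+2\log\log N$ is admissible for $N\ge16$ and gives the last claim of the theorem. The choice $v=\frac12\log N$ gives $\mathfrak R\ge\frac18(A+\log N/n)$.

**The variance term.** Let $V>0$. By Lemma C.1, choose a code with $\phi(K)=2\sqrt V$. Let $X=a\mathbf e_U$ with $U$ uniform. Independently of $U$, let $Y$ equal $U$ with probability $\pi$, and an erasure symbol otherwise.

The scores do not depend on $\pi$, so a class of size one contains them. Moreover, $\iota$ equals $2\sqrt V$ when $Y=U$ and zero otherwise. Hence $I=2\pi\sqrt V$ and $\operatorname{Var}\iota\le V$.

Compare $\pi=\frac12$ with $\pi=\frac12+\frac1{4\sqrt n}$. The KL divergence of the second sample law from the first is at most $1/4$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. By (6), $\mathfrak R\ge\frac18\sqrt{V/n}$. Averaging this with the previous bound completes the proof. ∎

### E. Technical details for MINDE-C

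*Proof of Theorem IV.2.* (a) Let $X=(a\mathbf e_U,\ a'\mathbf e_{U'})$ and $Y=U$, where $U$ and $U'$ are independent and uniform on two alphabets.

Choose the first code so that its loss $\phi(K)$ equals $I$. Write $s_c^1,s_u^1$ for the true scores of the first block, and $g^1=s_c^1-s_u^1$. On this block $s_c^1=\kappa$, so $\|g^1\|_w^2=I$ for all $w$. The second block contributes equally to both losses. Thus $\iota\equiv I$ and $V=0$.

Choose a rational $\rho$, with denominator $p$, such that
$$\frac{\log N}{3n}<\log\frac1\rho<\frac{\log N}{2n}.$$
Take the second alphabet to be $\mathbb Z_p^{r'}$, with $r'\ge N$, size $K'$, and amplitude as in Lemma C.1. For large $r'$, its loss function $\phi'$ satisfies
$$2\big(\phi'(K')-\phi'(\rho K')\big)>\frac{\log N}{2n}.\tag{7}$$

Let $S_0$ be the whole second alphabet, and let $S_j=\{\omega:\omega_j<\rho p\}$ for $1\le j<N$. Put $\eta_0=\sqrt{A/I}$, and $\eta_j=\sqrt{\beta/I}$ for $j\ge1$. The class consists of the pairs
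$$f_c^j=(s_c^1+\eta_jg^1,\ \sigma_{S_j}),\qquad f_u^j=(s_u^1,\ \sigma_{S_j}),\qquad0\le j<N .$$
The pair $f^0$ has approximation error $A$. For every $j$ and $w$, we have $\|f_c^j-f_u^j\|_w^2=(1+\eta_j)^2I\le M$.

The probability that some $S_j$ with $j\ge1$ contains all samples of $U'$ is
$$1-(1-\rho^n)^{N-1}\ge1-e^{-(N-1)/\sqrt N}>0.97 .$$
For such a $j$, replace $f^0$ by $f^j$. The training loss of the first block increases by $\beta-A=\log N/(2n)$. The training loss of the second block decreases by the left side of (7). So $f^0$ is not a minimiser, and every other pair has $\hat I=\hat I_n=(\sqrt I+\sqrt\beta)^2$.

(b) Let $X=0$, so that $s_c=s_u=\kappa$. Let $Y$ have $N-1$ independent Bernoulli$(\pi)$ coordinates, where $(1-\pi)^n=N^{-1/2}$. Choose a constant field $v$ with $\|v\|_w^2=M$. The class consists of the true pair and the pairs $(s_c+y_jv,\ s_u)$.

By the same computation as in (a), with probability above $0.97$ some coordinate $j$ vanishes on the whole sample. The corresponding pair has zero training loss, and
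$$\hat I=\pi M=\big(1-e^{-\log N/(2n)}\big)M\ge\frac M4\min\{1,\log N/n\}.\qquad∎$$

### F. Technical details for ReLU networks

*Proof of Theorem IV.3.* Put $k=\lfloor m/4\rfloor$, $a^2=k^2/(8n)\le1/4$ and $\tau=e^{-t_0}-e^{-T}$.

**The laws.** Let $Y=(y_0,y,z)$ be uniform on $\{0,1\}\times\{0,1\}^k\times\{0,1\}^k$. For $Q\in\{0,1\}^{k\times k}$, put
$$\chi_Q(Y)=(-1)^{y_0+y^\top Qz}.$$
Under $P_Q$, let $X\mid Y\sim\mathcal N(a\chi_Q(Y),1)$. The marginal law of $X$ is $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$ for every $Q$. Let $P_*$ be the product of the two marginals. It has $I=V=0$.

Under $P_Q$, the scores are
$$s_c=-x+\alpha_ta\chi_Q,\qquad s_u=-x+\alpha_ta\tanh(\alpha_tax).$$
Under $P_*$, both scores equal $s_u$. All are $2$-Lipschitz, since distinct values of $Y$ are at distance at least one and $2a\le1$.

Under $P_Q$, we have $\mathbb E[\chi_Q\mid X_t]=\tanh(\alpha_taX_t)$ and $\mathbb EX_t^2\le2$. Therefore
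$$I=\frac{a^2}2\int_{t_0}^T\alpha_t^2\big(1-\mathbb E\tanh^2(\alpha_taX_t)\big)dt\in\Big[\frac{\tau a^2}4,\frac{\tau a^2}2\Big],$$
and this value does not depend on $Q$. Also $\|g\|_w^2\le2a^2$ and $\iota=\|g\|_w^2+2\langle g,\zeta_c\rangle_w$. Lemma A.1 then gives $V\le8a^4+4I\le4a^2\le m^2/n$.

**The mixture.** We have $dP_Q/dP_*=1+\chi_Q\tanh(ax)$ and $\mathbb E\tanh^2(aX)\le2a^2$. Moreover, $\mathbb E\chi_Q\chi_{Q'}=2^{-\operatorname{rk}(Q+Q')}$, where the rank is taken over $\mathbb F_2$. For uniform $Q$, the likelihood ratio $\bar L$ of the mixture with respect to $P_*^n$ therefore satisfies
$$\mathbb E_*\bar L^2\le\mathbb E_Q\big(1+2a^22^{-\operatorname{rk}Q}\big)^n\le\mathbb E_Q\exp\big(\tfrac14k^22^{-\operatorname{rk}Q}\big).$$

A matrix of rank at most $r$ is the product of a $k\times r$ matrix and an $r\times k$ matrix. Counting these products gives $\Pr(\operatorname{rk}Q\le k/4)\le2^{-k^2/2}$. Hence
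$$\mathbb E_*\bar L^2\le\exp\big(\tfrac14k^22^{-k/4}\big)+2^{-k^2/2}e^{k^2/4}.$$
The right side tends to $1$ as $k\to\infty$. Thus $\mathrm{TV}\le1/2$ for large $m$, and (6) gives a risk of at least $\tau a^2/16\gtrsim\tau m^2/n$.

**The networks.** Let $\tilde\alpha$ interpolate $\alpha_t$ linearly at the times where $\alpha_t=j/k$, for $j=k,\dots,1$. Let it then decrease linearly to zero over one unit of time, and remain zero afterwards. Its error is at most $1/k$ on $[0,2\log k+1]$, so
$$\int_0^\infty(\tilde\alpha_t-\alpha_t)^2dt\le\frac{2\log k+2}{k^2}\le\frac2k .$$

Let $c\in\{0,1\}$ be the branch input. We use four hidden layers, carrying $x$, $c$ and $\tilde\alpha$ forward. The middle two are sawtooth maps as in [21].

1. Compute $\tilde\alpha_t$ and $u=y_0+\sum_i\big((Qz)_i-k(1-y_i)\big)_+$. Over the integers, $u=y_0+y^\top Qz\le k^2+1$.
2. Compute $v=\operatorname{dist}(u,2k\mathbb Z)\in[0,k]$, which has the parity of $u$.
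3. Compute $\pi=\operatorname{dist}(v,2\mathbb Z)\in\{0,1\}$, so that $\chi_Q=1-2\pi$.
4. Compute $c\tilde\alpha\chi_Q=(\tilde\alpha-\pi-1+c)_+-(\tilde\alpha+\pi-2+c)_+$.

Each layer uses at most $2k+5\le m$ units, and all parameters are bounded by $m^2$. The output is $-x+ac\tilde\alpha_t\chi_Q$. Any further layers implement the identity.

Under $P_Q$, the conditional branch has squared error at most $a^2/k$. The unconditional branch $-x$ has squared error at most $\frac12\int\alpha_t^4a^4\,\mathbb EX_t^2\,dt\le a^4/2$. Under $P_*$, use $-x$ in both branches. In all cases,
$$A\le a^2/k+a^4\le m/n+m^4/n^2.\qquad∎$$

### G. Technical details for removing the truncation

*Proof of Corollary V.1.* By Theorem III.1(a), it suffices to prove that $\iota\to\mathrm{PMI}(X,Y)$ in $L^2(P)$. By (1), this follows if $\mathrm{PMI}_t$ tends in $L^2$ to $\mathrm{PMI}(X,Y)$ as $t\to0$, and to zero as $t\to\infty$.

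Let $Q$ be the law under which $X$ and $Y$ are independent, with the same marginals and the same diffusion. Put $R_0=dP/dQ=e^{\mathrm{PMI}(X,Y)}$. By the Markov property,
$$R_t:=e^{\mathrm{PMI}_t}=\mathbb E_Q[R_0\mid Y,\ (X_v)_{v\ge t}].$$

As $t\to0$, path continuity and martingale convergence give $R_t\to R_0$ in $L^1(Q)$. As $t\to\infty$, the diffusion converges in total variation to $\mathcal N(0,\mathrm{Id})$ from every initial law, so $R_t\to1$ in $L^1(Q)$. Since $P\ll Q$ and $R_0>0$ almost surely under $P$, both limits of $\log R_t$ hold in $P$-probability.

It remains to check uniform integrability. The function $\varphi(r)=r(\log_+r)^2$ is convex. For $v\ge2$, conditional Jensen's inequality gives
$$\mathbb E_P\big[\log^2R_t;\ |\log R_t|>v\big]\le\mathbb E_Q\big[\varphi(R_0);\ R_t>e^v\big]+v^2e^{-v}.$$
By hypothesis $\varphi(R_0)$ is $Q$-integrable, and $Q(R_t>e^v)\le e^{-v}$. The right side therefore tends to zero as $v\to\infty$, uniformly in $t$. This proves the required $L^2$ convergence. ∎
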